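# When to refresh a frozen divided difference: the optimal competitive ratio for convex monotone systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A frozen Steffensen-type method for $m$ nonlinear equations pays $B$ for each factorization and $1$ for each substep. We compare its total cost with that of the best schedule of factorizations chosen in hindsight. For convex monotone systems started from a lower solution, and $m\ge 6$, the smallest factor that an adaptive, randomized rule can guarantee is exactly $2-1/(B+1)$. A rule that ignores all data attains it. The number of substeps that maximizes the efficiency index can instead lose a factor asymptotic to $\log B$. For $B\ge4$ we give a test that keeps a factor below two, up to a logarithmic additive term, and has maximum efficiency on smooth nondegenerate systems of the class. Without the convexity hypothesis, no rule has a finite factor.

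**Keywords:** Steffensen-type methods, frozen divided differences, operational cost, competitive ratio, lower bounds.

**Mathematics Subject Classification:** 65H10, 65Y20, 68W27.

## 1 Introduction

A standard way of reducing the cost of solving $F(x)=0$ in $\mathbb R^m$ is to use one factorized matrix for several corrections. Amat, Argyros, Busquier, Hernández-Verón and Martínez [1] study a derivative-free family of this kind. We take its member $\alpha=-1$ and let the number of substeps vary:

$$
\begin{aligned}
x_n^{(0)}&=x_n,\\
x_n^{(j+1)}&=x_n^{(j)}-[x_n,x_n+F(x_n);F]^{-1}F(x_n^{(j)}),\qquad 0\le j<k_n,\\
x_{n+1}&=x_n^{(k_n)}.
\end{aligned}\tag{1}
$$

The sequence of positive integers $k_0,k_1,\dots$ is the *schedule*. In [1], an iteration with $k$ substeps is charged $(m^3+3km^2-m)/3$ products and quotients. In units of $m^2$ this is

$$B+k,\qquad B=\frac{m^2-1}{3m}.\tag{2}$$

We treat $B\ge1$ as a free parameter, so evaluation costs may also be included.

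The usual choice of $k$ maximizes an efficiency index; see Shamanskii [13], Brent [3] and Amat et al. [2]. In the experiment of [1], however, the index suggests five or six substeps, while the best total efficiency is observed with eight. Adaptive codes monitor the residual [10] or a related defect [12]. In optimization, Doikov, Chayti and Jaggi [4] choose the period by minimizing a worst-case complexity bound. We know of no earlier comparison with the best schedule for each individual system, and of no lower bound covering all adaptive choices. These are the subjects of this paper.

A *problem* consists of $F$, a solution $x^*$, a starting point $x_0$ and a tolerance $0<\varepsilon<\|x_0-x^*\|$. The *cost* of a run is counted up to the first substep whose result is within $\varepsilon$ of $x^*$. The least cost over all schedules is $\mathrm{OPT}$.

A *rule* decides after each substep whether to begin a new iteration. It may use $\varepsilon$, everything computed so far, random choices and unlimited free computation. In the lower bounds we also give it every derivative of $F$ at every iterate. Its *ratio* on a class of problems is the infimum of the numbers $r$ for which

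$$\mathbb E(\text{cost})\le r\,\mathrm{OPT}+c$$

holds throughout the class, with $c$ independent of the problem. Put

$$r^*=2-\frac1{B+1},\qquad r(k)=\frac{B+k}{\min\{k,B+1\}}.$$

For the convex monotone problems defined in Section 2, and $m\ge6$, we prove the following.

- The constant schedule $k$ has ratio exactly $r(k)$, and the best ratio of any rule is exactly $r^*$ (Theorems 1 and 2).
- The lower bound $r^*-O(1/m)$ persists for smooth systems whose Jacobian is everywhere arbitrarily close to $-I$ (Theorem 2).
- For $B\ge4$, a ratio below two is compatible with maximum efficiency on smooth nondegenerate systems (Theorem 4).

Theorem 3 shows that smoothness and a good starting point alone give no finite ratio.

Monotone convergence under convexity is classical [7, 11], and has been studied for positive polynomial systems [5] and frozen derivatives [6]. We use the same order arguments to compare different schedules. Balancing a large occasional cost against small repeated ones is the rent-or-buy idea of Karlin et al. [9]. In that problem randomization lowers the limiting ratio from $2$ to $e/(e-1)$ [8], whereas here it does not. Averaging over random problems to bound randomized rules is due to Yao [14].

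Section 2 contains the upper bounds and Section 3 the lower bounds. Section 4 applies them to the choice of $k$.

Throughout, arithmetic is exact, inequalities between vectors or matrices are componentwise, and $\|\cdot\|$ is the maximum norm. For smooth maps we use the first order divided difference of [1], written so that it is also defined when $x_j=y_j$:

$$[x,y;F]_{ij}=\int_0^1\partial_jF_i\big(y_1,\dots,y_{j-1},x_j+s(y_j-x_j),x_{j+1},\dots,x_m\big)\,ds.\tag{3}$$

## 2 Total cost for convex monotone systems

Write $\Phi(x)=x+F(x)$ and $D=\{x:x_0\le x\le x^*\}$. Let $[\cdot,\cdot;\Phi]=I+[\cdot,\cdot;F]$ be a divided difference on $D$, so that $[x,y;\Phi](x-y)=\Phi(x)-\Phi(y)$. We call the problem *convex monotone* if the following conditions hold.

**(C.1)** $x_0\le x^*$ and $x_0\le\Phi(x_0)$.

**(C.2)** $0\le[x,y;\Phi]\le[x',y';\Phi]$ whenever $x\le x'$ and $y\le y'$ in $D$.

**(C.3)** The spectral radius of $[x^*,x^*;\Phi]$ is less than one.

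Neither differentiability nor closeness of $x_0$ to $x^*$ is required. By (3), condition (C.2) holds for every $C^2$ map $\Phi$ with nonnegative first and second partial derivatives on $D$.

Let $\mathcal L=\{x\in D:x\le\Phi(x)\}$. Since $\Phi$ is nondecreasing, it maps $\mathcal L$ into itself. For $y\in\mathcal L$ put $J_y=[y,\Phi(y);\Phi]$. By the Neumann series, $(I-J_y)^{-1}$ exists, is at least $I$, and is nondecreasing in $y$. A substep with the matrix computed at $y$ is the map

$$T_y(x)=x+(I-J_y)^{-1}F(x)=(I-J_y)^{-1}(\Phi(x)-J_yx).$$

It satisfies

$$T_y(x')-T_y(x)=(I-J_y)^{-1}\big([x,x';\Phi]-J_y\big)(x'-x).\tag{4}$$

In particular $T_y(y)=T_y(\Phi(y))$, and

$$T_y(x)\le T_y(x')\quad\text{if } y\le x\le x'\le x^*\text{ and }x'\ge\Phi(y).\tag{5}$$

A *state* is a pair $(y,x)$ of points of $\mathcal L$ with $x=y$ or $x\ge\Phi(y)$. A factorization replaces $(y,x)$ by $(x,x)$, and a substep replaces it by $(y,T_y(x))$.

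**Lemma 1** *Suppose that (C.1)–(C.3) hold. If $(y,x)$ is a state, then so is $(y,T_y(x))$, and $\Phi(x)\le T_y(x)\le x^*$. If $(y,x)\le(y',x')$ are states, then $T_y(x)\le T_{y'}(x')$.*

**Proof.** Let $x^+=T_y(x)$. From $F(x)\ge0$ we get $x^+\ge\Phi(x)\ge\Phi(y)$, and (5) gives $x^+\le T_y(x^*)=x^*$. Moreover,

$$\Phi(x^+)-x^+=\big([x,x^+;\Phi]-J_y\big)(x^+-x)\ge0 .$$

For the last claim we may assume $x'\ge\Phi(y')$, because $T_{y'}(y')=T_{y'}(\Phi(y'))$. Then $T_y(x)\le T_y(x')\le T_{y'}(x')$, by (5) and $F(x')\ge0$. □

It follows that $0\le x^*-x^+\le[x^*,x^*;\Phi](x^*-x)$. Hence every infinite schedule converges increasingly to $x^*$.

**Theorem 1** *Suppose that (C.1)–(C.3) hold.*

*(a) The constant schedule $k$ costs at most $r(k)\,\mathrm{OPT}$. In particular, $k=\lfloor B\rfloor+1$ costs less than $2\,\mathrm{OPT}$.*

*(b) Let the $k_n$ be independent, with values in $\{\lfloor B+1\rfloor,\lceil B+1\rceil\}$ and mean $B+1$. Then the expected cost is at most $r^*\,\mathrm{OPT}$.*

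**Proof.** Fix an optimal schedule. Suppose that one of its iterations starts at $y\le x_n$ and has $t$ substeps. A factorization can only increase a state. By Lemma 1, the result of that iteration is therefore at most the point that our run reaches $t$ substeps after $x_n$.

We assign to it the shortest group of our iterations, beginning with iteration $n$, that contains at least $t$ substeps. Repeating this for all iterations of the optimal schedule brings our run within the tolerance. It remains to compare the cost of one group with $B+t$.

(a) If the group has $j+1$ iterations, then $t\ge jk+1$. Thus

$$B+t\ge(j+1)\min\{k,B+1\},$$

while the group costs $(j+1)(B+k)$.

(b) Let the group have $\nu$ iterations and $S$ substeps. On the event that a partial sum of its lengths, possibly the empty sum, equals $t-1$, the conditional mean of $S$ is $t+B$. Otherwise $S\le t-2+\lceil B+1\rceil\le t+B$. Hence $\mathbb ES\le B+t$.

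Groups begin at stopping times, so Wald's identity gives $\mathbb E\nu=\mathbb ES/(B+1)$. Consequently $\mathbb E(B\nu+S)\le r^*(B+t)$. □

## 3 Lower bounds for adaptive rules

**Theorem 2** *Let $m\ge6$ and $B\ge1$.*

*(a) On convex monotone problems with $\Phi\in C^\infty(\mathbb R^m)$, every rule has ratio at least $r^*$.*

*(b) For any $q\in(0,1)$, restrict the class further by $\|\Phi'\|\le q$ on $\mathbb R^m$. Every rule still has ratio at least $r^*-C/m$, where $C$ is an absolute constant.*

*(c) On each of these classes, the constant schedule $k$ has ratio exactly $r(k)$.*

The proof uses two scalar equations, which we call clocks. One advances with each substep, and the other needs a factorization to advance. One of them switches on the rest of the system, but the rule cannot see which one, or when.

### 3.1 Reduction to frozen derivatives

Given a smooth map $G$ and $0<q\le1$, define

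$$\Phi(\xi,v)=\big(G(v)/q,\;q\xi\big),\tag{6}$$

and start at a point with $v=q\xi$. At such a point $\Phi$ leaves $v$ unchanged, so (3) gives $J_y=\Phi'(y)$. A substep preserves $v=q\xi$ and reduces to

$$v^+=G(v)+G'(y)(v^+-v),\tag{7}$$

where $y$ now denotes the value of $v$ at the last factorization. The error is $\|v-v^*\|/q$, and we state tolerances in terms of $v$. The rule learns only $G$ and its derivatives at the iterates.

Suppose that $G(0)\ge0$, that $G$ has nonnegative first and second partial derivatives, and that $G'(v^*)$ has spectral radius less than one at a fixed point $v^*\ge0$. Then (6), started at zero, satisfies (C.1)–(C.3), because $(\Phi')^2=\operatorname{diag}(G',G')$.

Iteration (7) is invariant under positive diagonal scalings of $v$. Unused coordinates are filled with components $\Phi_i=0$.

### 3.2 Two clocks

Fix positive integers $M,N$ and $\sigma>0$ with $4^M\sigma\le1/4$. An *S-clock* has parameter $\lambda=1/3$, and an *R-clock* has $\lambda=\sigma^N/3$.

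Put $s_0=0$ and $s_j=2^j\sigma$ for $1\le j\le M$. We construct affine functions $\ell_j$ with slopes $s_j$ and fixed points $p_j$, beginning with $\ell_0\equiv1$ and $p_{-1}=0$. Given $\ell_j$, set

$$d_j=p_j-p_{j-1},\qquad a_{j+1}=p_j-2\lambda d_j,\qquad b_{j+1}=p_j-\lambda d_j,$$

and let $\ell_{j+1}$ meet $\ell_j$ at $(a_{j+1}+b_{j+1})/2$. Then

$$d_{j+1}=\frac{3\lambda(s_{j+1}-s_j)}{2(1-s_{j+1})}\,d_j>0,\qquad p_{j-1}<a_{j+1}<b_{j+1}<p_j.\tag{8}$$

Choose a convex $C^\infty$ function $\rho_j$ that vanishes for $u\le a_j$ and equals $u-(a_j+b_j)/2$ for $u\ge b_j$. The clock with $L\le M$ *bends* is

$$\psi_L=\sum_{j=1}^L(s_j-s_{j-1})\rho_j .$$

The convex function $1+\psi_L$ has the affine pieces $\ell_0,\dots,\ell_L$ and the fixed point $p_L\le2$. The *level* of $u$ is the number of indices $j\le M$ with $a_j<u$.

Inside our systems a clock will perform substeps

$$u^+=\beta+\psi_L(u)+\psi_L'(y)(u^+-u),\qquad 0\le y\le u\le u^+\le p_L,\tag{9}$$

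with an input $\beta\in[0,1]$ that may change between substeps.

**Lemma 2** *The substeps (9) have the following properties.*

*(i) Each raises the level by at most one.*

*(ii) An R-clock that starts at $y=u=0$ and reaches level $\nu$ within $N$ substeps uses at least $\nu-1$ factorizations.*

*(iii) Suppose that $\beta=1$ from some moment on. An S-clock then reaches $p_L$ after any $L$ substeps followed by a new iteration. An R-clock reaches $p_L$ after any $L+1$ new iterations.*

**Proof.** (i) If $u\le a_{j+1}$, then

$$u^+\le1+\psi_j(u)+\psi_j'(y)(u^+-u)\le1+\psi_j(u^+).$$

Hence $u^+\le p_j<a_{j+2}$.

(ii) Fix $j\ge1$ and put $w_t=p_j-\sigma^td_j$. For $0\le t\le N$ this lies in $[p_{j-1},a_{j+1}]$. We claim that $u\le w_t$ after $t$ substeps, as long as $y\le a_j$.

This is clear for $t=0$. For the induction step, let $s=\psi_L'(y)\le s_{j-1}$. The function $\psi_L(u)-su$ is nondecreasing for $u\ge y$, so $(1-s)u^+\le\ell_j(w_t)-sw_t$. Therefore

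$$p_j-u^+\ge\frac{s_j-s}{1-s}(p_j-w_t)\ge\sigma^{t+1}d_j .$$

Thus passing from level $j$ to level $j+1$ requires a factorization at level $j$.

(iii) Now $u^+\ge1+\psi_L(u)\ge\ell_j(u)$ for all $j\le L$. In particular $u^+\ge p_0$. If $1\le j\le L$ and $y\ge b_j$, then

$$u^+\ge\ell_j(u)+s_j(u^+-u)=\ell_j(u^+),$$

so $u^+\ge p_j$. Together with (8), this proves the claim for R-clocks.

For an S-clock it remains to reach $b_L$ in $L$ substeps, where $L\ge1$. By (8), $s_jd_{j-1}\le4d_j$. Hence $u\ge p_{j-1}-\theta d_{j-1}$, with $\theta\ge0$, implies

$$u^+\ge p_j-(s_j+4\theta)d_j.$$

By induction, $j+1\le L$ substeps give $u\ge p_j-(4^j-2^j)\sigma d_j\ge b_{j+1}$. □

### 3.3 Proof of Theorem 2

**The random system.** Fix $n\ge1$, numbers $h_1,\dots,h_n\ge1$, and a scale $\Lambda>B$. Put $c_S=1$, $c_R=B+1$ and $M_i^\tau=\lceil\Lambda h_i/c_\tau\rceil$ for $\tau\in\{S,R\}$. Take $M=N=\max_iM_i^S$.

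Draw types $\tau_i$ and numbers $Y_i$, all independent, with

$$\Pr(\tau_i=S)=1/r^*,\qquad\Pr(Y_i>t)=e^{-r^*t},$$

and set $L_i=\lceil\Lambda\min\{Y_i,h_i\}/c_{\tau_i}\rceil$.

Stage $i$ has an S-clock $u_i^S$ and an R-clock $u_i^R$. The one of type $\tau_i$ is the *driver* and has $L_i-1$ bends. The other is *idle* and has $M_i^\tau$ bends, where $\tau$ is its type. Denote their functions by $\psi_i^\tau$. With $\rho$ and $p$ taken from the driver's type, put

$$g_0=1,\qquad g_i=\rho_{L_i}(u_i^{\tau_i})\big/\rho_{L_i}(p_{L_i-1}).$$

The system $v=G(v)$, started at zero, is

$$u_i^\tau=g_{i-1}+\psi_i^\tau(u_i^\tau)\quad(1\le i\le n,\ \tau=S,R),\qquad z=g_n .$$

Only finitely many systems occur. At the solution, every clock is at its fixed point and $g_i=z=1$. The Jacobian is triangular with diagonal entries at most $s_M$. So Section 3.1 gives a convex monotone problem in dimension $4n+2$.

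Each clock obeys (9). Indeed, if $w$ is the preceding driver and $y_w$ its value at the last factorization, Lemma 1 and convexity show that the input satisfies

$$0\le g(w)+g'(y_w)(w^+-w)\le g(w^+)\le1.$$

The input equals $1$ once $w$ has reached its fixed point.

The scalings and the tolerance, chosen below, will be common to all systems of the family. They will be such that a point with $z=0$ is never within the tolerance.

**The cost of a rule.** Let $C_0=0$, and let $C_i$ be the cost spent when driver $i$ first reaches level $L_i$. Up to and including that substep, all later clocks and $z$ are zero. The rule therefore costs at least $C_n$.

Condition on the rule's random choices and on the stages before $i$. Consider the reference system in which both clocks of stage $i$ have their full $M_i^\tau$ bends and $g_i\equiv0$. The rule receives identical information from the two systems while the driver has level below $L_i$. The runs therefore agree until that level is reached. The reference run does not depend on $\tau_i$ or $Y_i$.

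Let $0\le t<\Lambda h_i-B$. Let $\nu_S,\nu_R$ be the levels of stage $i$ at the last point of the reference run computed with cost at most $C_{i-1}+t$. Lemma 2(i) and (ii) give

$$\nu_S+B\nu_R\le t+B,\qquad (B+1)\nu_R\le t+B.$$

In particular $c_\tau\nu_\tau<\Lambda h_i$. Hence $\nu_{\tau_i}<L_i$ exactly when $Y_i>c_{\tau_i}\nu_{\tau_i}/\Lambda$. By convexity of the exponential and $(r^*-1)(B+1)=B$,

$$
\begin{aligned}
\Pr(C_i-C_{i-1}>t)&=\frac1{r^*}e^{-r^*\nu_S/\Lambda}+\Big(1-\frac1{r^*}\Big)e^{-r^*(B+1)\nu_R/\Lambda}\\
&\ge e^{-(\nu_S+B\nu_R)/\Lambda}\ge e^{-(t+B)/\Lambda}.
\end{aligned}
$$

Integrating in $t$ and summing over the stages, we obtain

$$\mathbb E(\text{cost})\ge\Lambda\sum_{i=1}^n(1-e^{-h_i})-nB.\tag{10}$$

**A schedule chosen in hindsight.** Treat the stages in order. If $\tau_i=S$, use an iteration with $L_i$ substeps and then an iteration with one substep. If $\tau_i=R$, use $L_i$ iterations with one substep each. By Lemma 2(iii), driver $i$ is then at its fixed point. One final iteration with one substep gives $z=1$. The cost is at most

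$$\Lambda\sum_{i=1}^nY_i+(2n+1)(B+1).\tag{11}$$

**Part (a).** Take $n=1$, scale both clocks by $1/8$, and take the tolerance $1/2$. Only $z$ can then violate the tolerance, so $\mathbb E\,\mathrm{OPT}\le\Lambda/r^*+3(B+1)$.

Suppose that $\mathbb E(\text{cost})\le r\,\mathrm{OPT}+c$ for every problem. Average over our family, use (10), and let $\Lambda\to\infty$. This gives $r\ge r^*(1-e^{-h_1})$, and $h_1$ is arbitrary.

**Part (b).** Take $n=\lfloor(m-2)/4\rfloor$ and $h_i=1+(n-i)/10$. Choose $\sigma$ so that also $s_M\le q^2/2$. Scale stage $i$ by $\kappa^i$ and $z$ by $\kappa^{n+1}$. This multiplies all off-diagonal entries of $G'$ by $\kappa$. For small $\kappa$ we have $\|G'\|\le q^2$ throughout the finite family, and hence $\|\Phi'\|\le q$. Take the tolerance $\kappa^{n+1}/2$.

The idle clocks must now be solved too, but the later stages do most of this work at no extra cost. Put

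$$Z_i^\tau=\min\{Y_i,1\}\,\mathbf 1_{\{\tau_i=\tau\}},\qquad W_\tau=\max_i\Big(h_i-\sum_{l>i}Z_l^\tau\Big).$$

The part of our schedule devoted to stage $l$ contains at least $\Lambda Z_l^S$ substeps and at least $\Lambda Z_l^R/(B+1)$ iterations. Append one iteration with $\lceil\Lambda W_S\rceil$ substeps, followed by $\lceil\Lambda W_R/(B+1)\rceil+1$ iterations with one substep each. By Lemma 2(iii), the result is exactly the solution. Thus

$$\mathrm{OPT}\le\Lambda\Big(\sum_iY_i+W_S+W_R\Big)+O(nB).$$

For fixed $\tau$, the $Z_l^\tau$ are independent and lie in $[0,1]$. Since $3/2\le r^*<2$, their mean is at least $(1-e^{-2})/6>0.14$. By Hoeffding's inequality, a sum of $j$ of them is below $j/10$ with probability at most $e^{-0.0032j}$. Therefore

$$\mathbb EW_\tau\le1+\sum_{j\ge1}\frac j{10}e^{-0.0032j}=O(1).$$

Also $\sum_ie^{-h_i}=O(1)$. Averaging and letting $\Lambda\to\infty$ shows that the ratio is at least

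$$\frac{n-O(1)}{n/r^*+O(1)}\ge r^*-\frac Cm,$$

with absolute constants.

**Part (c).** Use one stage with a prescribed type, $L_1=L=M$, $N=kL$, and no idle clock. Scale as in (b).

For type S, the constant schedule needs at least $L$ substeps and so costs at least $L(B+k)/k$, whereas $\mathrm{OPT}\le L+3B+2$. For type R, it costs at least $(L-2)(B+k)$ by Lemma 2(ii), whereas $\mathrm{OPT}\le(L+1)(B+1)$. Let $L\to\infty$ and combine with Theorem 1(a). □

**Remark 1** *On these systems, method (1) coincides with the frozen Newton method, so Theorem 2 applies to that method too. Part (b) also holds when the tolerance is imposed on the residual, since $\|F(x)\|\ge(1-q)\|x-x^*\|$ and the comparison schedule ends at $x^*$. Its tolerances are very small, and no uniform bound on $F''$ is claimed.*

### 3.4 Systems without convexity

**Theorem 3** *Let $m\ge2$. Without conditions (C.1)–(C.3), no rule has a finite ratio. This holds even for $C^\infty$ problems with a fixed invertible $F'(x^*)$, an absolute bound on $F''$, and $x_0$ arbitrarily close to $x^*$.*

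**Proof.** Use (6) with $q=1$, the scalar function $G_0(v)=-v^2/2$, and $v_0=\delta$. For $0<v\le y\le1$, a substep gives

$$v^+=\frac{v(y-v/2)}{1+y}\in[vy/4,\;vy].$$

Any point of any run therefore lies in $[4(\delta/4)^P,\delta^P]$. Here $P=\prod(k_l+1)$, with the current iteration counted by its length so far.

Take $n\ge6$, $N=\lfloor n^2/2\rfloor$, $\delta<4^{-2^N}$ and $\varepsilon=(\delta/4)^{2^N}$. The intervals $I_P=[2(\delta/4)^P,2\delta^P]$, $P\le2^N$, are disjoint. No run on $G_0$ meets the tolerance within $N$ substeps.

Draw $(i,j)$ uniformly from $\{1,\dots,n\}^2$. Let $\bar v$ be the result of $i$ iterations with one substep followed by $j$ iterations with two. Put $G(v)=\chi(v/\bar v)G_0(v)$, where $\chi$ is a fixed smooth function that is zero near $1$ and one outside $(1/2,2)$. Then $G''$ has an absolute bound, and $G=G_0$ outside $I_{2^i3^j}$. A new iteration at $\bar v$ gives the solution $0$. Hence $\mathrm{OPT}\le(2n+1)(B+2)$.

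In $N$ substeps on $G_0$, a rule visits at most $N$ of these $n^2$ intervals. With probability at least $1/2$ it misses the modification and pays at least $N$. Letting $n\to\infty$ proves the claim. □

## 4 Application to the choice of the number of substeps

### 4.1 The efficiency index

The index used in [1] is largest at an integer $k^*$ that maximizes

$$f(k)=\frac{\log(k+1)}{B+k}.$$

Let $\theta>1$ solve $\theta(\log\theta-1)=B-1$. Then $f$ increases up to $\theta-1$ and decreases afterwards, so $\theta-2<k^*<\theta$. As $B\to\infty$ we get

$$k^*\sim B/\log B,\qquad r(k^*)\sim\log B.$$

A logarithmic loss already occurs for a quadratic system. In (6), take $q=1$, $n=\lfloor m/2\rfloor$ and

$$G(v)=(1,v_1^2,\dots,v_{n-1}^2),\qquad v_0=0,\qquad\varepsilon=1/2.$$

By (7) and induction, $t\le n$ substeps of any schedule make the first $t$ components equal to one and leave the others zero. So $\mathrm{OPT}=B+n$, while the constant schedule $k$ costs $n+B\lceil n/k\rceil$. With the value of $B$ in (2), the choice $k^*$ loses a factor asymptotic to $\frac35\log m$.

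In this example the residual has norm one until the last substep. A rule that refactorizes whenever the residual fails to decrease therefore loses a factor asymptotic to $m/5$.

### 4.2 A rule with bounded ratio and maximum efficiency

Assume $B\ge4$, which in (2) means $m\ge13$. Write $k=k^*$ and $K=\lfloor B\rfloor+1$. Then

$$3\le k\le K<k^2.\tag{12}$$

Indeed, $4(\log4-1)<B-1\le(B+1)(\log(B+1)-1)$ gives $4<\theta\le B+1$, and hence the first two inequalities. Since $\log\theta-1\le\theta/e^2$, we also have $K\le B+1<(k+2)^2/7+2<k^2$.

Consider iteration $n\ge1$ after $k$ substeps. Let $w$ be the point from which the last substep of iteration $n-1$ started. Put $z=x_n^{(k-1)}$ and $d=z-w\ge0$. Let $a$ be the largest number in $[0,1]$ with $ad\le z-x_n$. Our test is

$$x_n^{(k)}-z\le(a/2)^K\,d.\tag{13}$$

If (13) holds, the iteration ends and is called *short*. Otherwise it is *long* and has $K$ substeps.

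There are two exceptions. Iteration $0$ is long. If iteration $n-1$ is short and iteration $n$ is long, which we call a *relapse*, then iterations $n+1,\dots,2n$ are long as well.

The test needs $O(m+\log K)$ operations and no evaluation or linear solve. As for every rule, these operations are not charged.

**Theorem 4** *Let $B\ge4$ and suppose that (C.1)–(C.3) hold.*

*(a) The rule costs at most $r(K)\,\mathrm{OPT}+K\log_2(2\,\mathrm{OPT}/B)$, where $r(K)<2$.*

*(b) Suppose also that $m\ge2$, that (3) is used, and that $\Phi$ is $C^2$ with nonnegative first and second partial derivatives on $D$. Let $\Phi'(x^*)$ be irreducible and $\Phi''(x^*)\ne0$. Then all sufficiently late iterations have $k^*$ substeps, and the difference between the cost and $\mathrm{OPT}$ stays bounded as $\varepsilon\to0$.*

**Proof.** (a) We first show that, for every $n\ge1$,

$$T_{x_{n-1}}^K(x_n)\le x_{n+1}.\tag{14}$$

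For a long iteration this follows from Lemma 1. For a short one, write $T=T_{x_{n-1}}$ and $b=(a/2)^K$. Then

$$T(w)=x_n\le z-ad,\qquad T(z)\le x_n^{(k)}\le z+bd.$$

By (C.2), $\Phi$ is componentwise convex along the segment from $w$ to $z$, and hence so is $T$. Thus

$$T(z-sd)\le z-(as-b)d\qquad(0\le s\le1).$$

Using (5), induction gives $T^i(w)\le z-(a/2)^id$ for $1\le i\le K$. Therefore $T^K(x_n)=T^{K+1}(w)\le T(z)\le x_{n+1}$, which is (14).

Now take an iteration of an optimal schedule that has $t$ substeps and starts at a point $y\le x_n$. Let $j\ge0$ be least with $k_n+jK\ge t$. By Lemma 1 and (14), its result is at most $x_{n+j+1}$. We assign to it our iterations $n,\dots,n+j$.

If $j=0$ or $k_n=K$, this group costs at most $r(K)(B+t)$, as in Theorem 1. Otherwise $t\ge k+(j-1)K+1$, and the group costs at most

$$2(B+k)+(j-1)(B+K)+(k_{n+j}-k).$$

We have $B+K=r(K)K$. Since $k\le B+1$ and $r(K)\ge r^*$, we also have $2(B+k)\le r(K)(B+k+1)$. The cost of the group thus exceeds $r(K)(B+t)$ by at most $K$, and can exceed it only if the group contains a relapse.

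A group has at most $2+t/K\le2(B+t)/B$ iterations, so there are at most $2\,\mathrm{OPT}/B$ iterations in all. The $i$-th relapse has index at least $2^i$. This proves (a).

(b) The claims are immediate if the run reaches $x^*$, so assume that it does not. For a substep $x^+=T_y(x)$, write $e_y=x^*-y$, $e=x^*-x$ and $e^+=x^*-x^+$. By (4),

$$e^+=(I-J_y)^{-1}Ee,\qquad E=[x,x^*;\Phi]-J_y\ge0,\qquad\|E\|=O(\|e_y\|).$$

By irreducibility, the entries of $(I-J_y)^{-1}$ lie between two positive constants when $y$ is near $x^*$. From some iteration on, the components of each error vector are therefore comparable with one another.

Choose $i$ and $l\le j$ with $\partial_l\partial_j\Phi_i(x^*)>0$. By (3) and (C.2),

$$E_{ij}\ge c\,(x^*-\Phi(y))_l=c\,([y,x^*;\Phi]e_y)_l\ge c'\|e_y\|,$$

because $\Phi'(x^*)$ has no zero row. Consequently,

$$\text{every component of }e^+\text{ is comparable to }\|e_y\|\,\|e\|.\tag{15}$$

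The constants are uniform over all schedules started from a sufficiently late iterate of our run.

Put $\eta=\|x^*-x_{n-1}\|$ and $\delta=\|x^*-w\|=O(\eta^k)$. By (15), the components of $d$ are comparable to $\delta$, and those of $z-x_n$ to $\eta\delta$. So $a$ is comparable to $\eta$. The left side of (13) is

$$O((\eta\delta)^k)=O(\eta^{k^2}\delta).$$

By (12), the test holds for all large $n$. There are then finitely many relapses, and all late iterations are short.

Finally, by Lemma 1, starting a schedule at a late iterate instead of $x_0$ can only improve its result. From there, (15) shows that reaching the tolerance requires

$$\sum_l\log(k_l+1)\ge\log\log(1/\varepsilon)-O(1),$$

and that a sum exceeding $\log\log(1/\varepsilon)$ by a suitable constant suffices. Every iteration costs at least $\log(k_l+1)/f(k^*)$, with equality for $k_l=k^*$. Both $\mathrm{OPT}$ and the cost of the rule therefore equal $\log\log(1/\varepsilon)/f(k^*)+O(1)$. □

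### 4.3 A conservative system

The example of [1] discretizes $x''+1+x^3=0$, $x(0)=x(1)=0$, with step $h=1/(m+1)$. Dividing the discrete equations by two gives

$$\Phi_j(x)=\tfrac12\big(x_{j-1}+x_{j+1}+h^2(1+x_j^3)\big),\qquad 1\le j\le m,$$

with zero boundary values. We start from the zero vector.

The vector $w_j=jh(1-jh)$ has second differences $-2h^2$ and satisfies $0<w_j\le1/4$. Hence $\Phi(w)\le w$, and there is a fixed point with $0<x^*\le w$. Also $\Phi'(x^*)w<w$, which gives (C.3). The first and second partial derivatives are nonnegative on $D$, the Jacobian is irreducible, and $\Phi''(x^*)\neq0$. Theorem 1 therefore applies on every mesh, and Theorem 4 applies for $m\ge13$ with the costs (2).

For $m=20$ we have $B=6.65$, $k^*=6$ and $r^*\approx1.869$. Table 1 lists the guarantees of the constant schedules.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
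| $r(k)$ | 4.325 | 3.217 | 2.663 | 2.330 | 2.108 | 1.950 | **1.915** | 2.046 | 2.176 |

Table 1: Worst-case ratios over convex monotone problems for $m=20$.

The best constant choice is $k=8$, and no adaptive or randomized rule lowers its guarantee by more than $2.4\%$. The value $8$ is also the one observed in [1]. That run uses $\alpha=1$ and a different scaling and starting point, so the agreement is not a consequence of our theorems.

## References

[1] S. Amat, I. K. Argyros, S. Busquier, M. A. Hernández-Verón, E. Martínez. A multistep Steffensen-type method for solving nonlinear systems. Manuscript.

[2] S. Amat, S. Busquier, A. Grau, M. Grau-Sánchez. Maximum efficiency for a family of Newton-like methods with frozen derivatives and some applications. *Appl. Math. Comput.* 219 (2013) 7954–7963.

[3] R. P. Brent. Some efficient algorithms for solving systems of nonlinear equations. *SIAM J. Numer. Anal.* 10 (1973) 327–344.

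[4] N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. *Proc. 40th International Conference on Machine Learning*, 2023.

[5] J. Esparza, S. Kiefer, M. Luttenberger. Computing the least fixed point of positive polynomial systems. *SIAM J. Comput.* 39 (2010) 2282–2335.

[6] C.-H. Guo. Monotone convergence of Newton-like methods for M-matrix algebraic Riccati equations. *Numer. Algorithms* 64 (2013) 295–309.

[7] W. Hofmann. Monotonieeigenschaften des Steffensen-Verfahrens. *Aequationes Math.* 12 (1975) 21–31.

[8] A. R. Karlin, M. S. Manasse, L. A. McGeoch, S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica* 11 (1994) 542–571.

[9] A. R. Karlin, M. S. Manasse, L. Rudolph, D. D. Sleator. Competitive snoopy caching. *Algorithmica* 3 (1988) 79–119.

[10] C. T. Kelley. *Iterative Methods for Linear and Nonlinear Equations*. SIAM, Philadelphia, 1995.

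[11] J. M. Ortega, W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, New York, 1970.

[12] G. B. Pereira, P. J. Goulart. A unified view of operator splitting and interior-point methods. arXiv:2611.31084, 2026.

[13] V. E. Shamanskii. A modification of Newton's method. *Ukrain. Mat. Zh.* 19 (1967) 133–138.

[14] A. C.-C. Yao. Probabilistic computations: toward a unified measure of complexity. *Proc. 18th IEEE Symposium on Foundations of Computer Science* (1977) 222–227.
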